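# A short proof of non-Bayesian social learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi (2012) study agents who repeatedly average their own Bayesian posterior with the beliefs of their neighbors. States and signals are finite, likelihoods are positive, and signals are independent over time. Their main theorem says that everyone learns the true state almost surely if the network is strongly connected, all self-reliances are positive, some prior charges the truth, and every false state can be told from the truth by some agent. We give a short, self-contained proof of this theorem. Its new step is an identity for the probability that an agent, after updating, assigns to the signal she has just seen. The identity replaces the original induction over forecast horizons and the construction of revealing signal sequences. No martingale convergence theorem is needed.

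*JEL classification:* D83, L14

*Keywords:* Social networks, Learning, Information aggregation

## 1. Introduction

A community can hold enough evidence to settle a question even though none of its members does. One farmer's harvests rule out one explanation of a poor season, and another's rule out a second. Whether such evidence is ever combined depends on how people treat what they hear. Jadbabaie, Molavi, Sandroni, and Tahbaz-Salehi (2012), henceforth JMST, showed that very little sophistication is required. It can be enough that each person applies Bayes' rule to her own observations and averages the result with the opinions of her neighbors.

The difficulty in proving this lies in the passage from prediction to learning. It is fairly easy to show that each agent comes to predict her next signal correctly. But a mixture of false states can make the same prediction as the true state, so a correct forecast may rest on a wrong belief. JMST overcome this by proving, by induction on $k$, that forecasts of the next $k$ signals become correct for every $k$. They then construct a finite string of signals that is more likely under the truth than under any state the agent can distinguish from it.

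In this paper, we replace both steps with one calculation. We ask what probability an agent, after updating, gives to a repetition of the signal she has just received. On average, this probability is too high. Its expected relative excess equals her self-reliance times a measure of the disagreement among the states she entertains, and her neighbors' beliefs cancel exactly. If her forecasts converge to the true distribution, the excess must vanish, and so must the disagreement. She therefore discards every state that she can distinguish from the truth, and connectivity carries this conclusion to everyone else.

The result is Proposition 3 of JMST at full strength. States and signals are finite, likelihoods are positive, and signals are independent over time. The network is strongly connected, self-reliances are positive, at least one prior charges the truth, and each false state is distinguishable from the truth by some agent. Signals may be correlated across agents, and priors need not have full support. Apart from elementary probability, the only result we quote is the existence of a positive stationary vector for an irreducible stochastic matrix.

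Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the results, and Section 5 compares our argument with earlier ones. Section 6 concludes. Appendix A contains the complete proofs.

## 2. Related literature

The updating rule adds a stream of private signals to the averaging model of DeGroot (1974). The working paper of Jadbabaie et al. (2010) proved learning under an extra assumption: each agent has a single signal that is more likely under the truth than under any state she can distinguish from it. Molavi and Jadbabaie (2011) and JMST removed this assumption by using forecasts of arbitrary horizon and revealing strings of signals. These two papers are the closest to ours, and theirs are the simplest earlier proofs of the full theorem that we know.

Later work has mainly changed or enlarged the model. Zhao and Sayed (2012) let agents average their neighbors' updated beliefs, and they prove learning under a single-signal assumption of the kind just described. Kayaalp et al. (2022) build on their convergence theorem to study rates. Parasnis et al. (2020) extend the results of JMST to random, time-varying networks. Molavi et al. (2018) and Oukaci et al. (2026) treat broad classes of rules in which aggregation comes before the Bayesian step. The latter paper assumes full-support priors and signals that are independent across agents.

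Several of our ingredients are borrowed. The weighted sum of log-beliefs in the proof of Proposition 1 comes from Lemma 2 of JMST, and the propagation of vanishing beliefs through the network is also theirs. Bounding cumulative prediction error by telescoping a logarithmic loss is a classical idea that goes back at least to Solomonoff (1978). Evaluating a posterior prediction at the data that produced it is familiar in statistics from Aitkin (1991). What we add is the identity in Proposition 2 and its use to pass directly from one-step forecasts to learning. We have not seen this argument elsewhere.

## 3. The model

The model is that of JMST.

### 3.1. Agents and observations

There are $n$ agents and a finite set $\Theta$ of states, of which $\theta^*$ is the true one. Agent $i$ starts from a given prior $\mu_{i,0}$ on $\Theta$ and holds the belief $\mu_{i,t}$ in period $t$.

In each period $t\ge1$ she sees a signal $\omega_{i,t}$ from a finite set $S_i$. Given the state, the profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are independent and identically distributed over time. The components of a profile may be correlated. We write $\ell_i^\theta$ for the distribution of agent $i$'s signal in state $\theta$, and $\ell_i^*$ for $\ell_i^{\theta^*}$. We assume that
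$$
p:=\min_{i,\ \theta,\ s\in S_i}\ell_i^\theta(s)>0 .
$$
This follows from the assumption in JMST that joint likelihoods are positive. We say that agent $i$ *distinguishes* $\theta$ from $\theta^*$ if $\ell_i^\theta\neq\ell_i^*$.

Probabilities and expectations under the true state are denoted by $\mathbb P^*$ and $\mathbb E^*$. The $\sigma$-field generated by $\omega_1,\dots,\omega_t$ is $\mathcal F_t$.

### 3.2. Social structure

Agent $i$ hears the beliefs of a set $\mathcal N_i$ of other agents, her neighbors. She gives weight $a_{ij}>0$ to each $j\in\mathcal N_i$ and weight $a_{ii}\ge0$, her *self-reliance*, to herself. All remaining weights are zero, and every row of $A=(a_{ij})$ sums to one. The network is *strongly connected* if any agent can be reached from any other along a chain of neighbors, that is, if $A$ is irreducible.

### 3.3. Belief updates

The *one-step-ahead forecast* of agent $i$ is the distribution on $S_i$ given by
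$$
m_{i,t}(s)=\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\,\ell_i^\theta(s).
$$
Its values lie in $[p,1]$. Beliefs evolve according to
$$
\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\,\frac{\ell_i^\theta(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\in\mathcal N_i}a_{ij}\,\mu_{j,t}(\theta).\tag{1}
$$
We measure the forecast error by $\delta_{i,t}=\|m_{i,t}-\ell_i^*\|$, where $\|\cdot\|$ is the Euclidean norm.

## 4. Social learning

We refer to the following conditions.

- **(a)** The network is strongly connected.
- **(b)** $a_{ii}>0$ for every agent $i$.
- **(c)** $\mu_{j,0}(\theta^*)>0$ for at least one agent $j$.
- **(d)** Each $\theta\ne\theta^*$ is distinguished from $\theta^*$ by at least one agent.

### 4.1. Correct one-step-ahead forecasts

The first result says that forecast errors are square-summable. In particular, they tend to zero almost surely.

**Proposition 1.** *If* (a)–(c) *hold, then $\sum_{t}\mathbb E^*[\delta_{i,t}^2]<\infty$ for every agent $i$.*

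The reason is that forecast errors raise a weighted sum of the expected log-beliefs in the true state, and this sum cannot exceed zero.

A correct forecast at a given date says little about the belief behind it. The next example, similar to one in Molavi and Jadbabaie (2011), shows both the problem and the remedy.

**Example 1.** Let $\Theta=\{\theta^*,\theta_1,\theta_2\}$. Each agent tosses a coin that shows heads with probability $1/2$, $1/4$, and $3/4$ in the three states. Suppose that everyone currently holds the belief $(1-2x,x,x)$, where $0<x\le1/2$. Then all forecasts are exactly right, although all beliefs are wrong.

Now let agent $i$ toss her coin and update. Whichever side comes up, her new forecast gives that side probability $1/2+a_{ii}x/4$. The weight $x$ on the false states was invisible in this period's forecast, but it shows up as an error in the next one.

### 4.2. Forecasts in hindsight

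The bias in Example 1 is general. The quantity $m_{i,t+1}(\omega_{i,t+1})$ is agent $i$'s updated forecast, evaluated at the signal she has just used. Our key identity compares it with the true probability of that signal.

**Proposition 2.** *For every agent $i$ and every $t\ge0$,*
$$
\mathbb E^*\!\left[\frac{m_{i,t+1}(\omega_{i,t+1})}{\ell_i^*(\omega_{i,t+1})}-1\,\middle|\,\mathcal F_t\right]
=a_{ii}\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\sum_{s\in S_i}\frac{\big(\ell_i^\theta(s)-m_{i,t}(s)\big)^2}{m_{i,t}(s)} .\tag{2}
$$

None of (a)–(d) is needed here. The left side of (2) is small when the next forecast is accurate. On the right side, every state contributes a nonnegative term, so false states that offset one another in the forecast cannot do so here. The neighbors' beliefs do not appear because they were fixed before the signal was drawn, and so cannot favor the signal that occurred.

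### 4.3. Learning the true state

Together, the two propositions give the main theorem of JMST.

**Proposition 3.** *Suppose that* (a)–(c) *hold. Then, $\mathbb P^*$-almost surely, $\mu_{j,t}(\theta)\to0$ for every agent $j$ and every state $\theta$ that some agent distinguishes from $\theta^*$. If* (d) *also holds, then $\mu_{j,t}(\theta^*)\to1$ for every agent $j$, $\mathbb P^*$-almost surely.*

By Proposition 1, the left side of (2) tends to zero and $m_{i,t}$ tends to $\ell_i^*$. The right side can then vanish only if agent $i$ abandons every state with $\ell_i^\theta\ne\ell_i^*$. She cannot abandon a state while anyone she listens to, directly or indirectly, continues to give it weight.

## 5. Comparison with earlier proofs

The proof in JMST has five stages:

1. Two submartingales are shown to converge (their Lemmas 1 and 2). Together with dominated convergence for conditional expectations, this gives correct one-step forecasts (their Proposition 1).
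2. The conditional mean of the update is shown to be asymptotically linear (their Lemma 3).
3. An induction gives correct forecasts at every horizon (their Proposition 2).
4. A revealing string of signals is built by rational approximation of the true likelihoods (their Lemma 4).
5. The forecast of this string is used to eliminate false states, and the elimination spreads through the network.

Molavi and Jadbabaie (2011) follow the same plan. They quote the outcome of stage 1 and also use the conditional Borel–Cantelli lemma.

In our proof, stage 1 becomes a single telescoping sum of real numbers. Stages 2, 3, and 4 are replaced by identity (2). The identity starts from the same substitution of (1) into a forecast as the inductive step of JMST. However, we evaluate the forecast at the observed signal and sum over signals, and the neighbors' term becomes a constant. There is then no need to approximate that term or to look more than one update ahead.

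Correct forecasts at all horizons now follow from learning. Under (a)–(c), Proposition 3 shows that $\mu_{i,t}$ concentrates almost surely on the states with $\ell_i^\theta=\ell_i^*$. Hence, for all $k$ and all $s_1,\dots,s_k\in S_i$,
$$
\sum_{\theta\in\Theta}\mu_{i,t}(\theta)\prod_{r=1}^k\ell_i^\theta(s_r)\ \longrightarrow\ \prod_{r=1}^k\ell_i^*(s_r)\qquad\mathbb P^*\text{-a.s.}
$$
This is Proposition 2 of JMST.

## 6. Conclusions

The learning theorem of JMST rests on two elementary facts. Under its assumptions, an agent's expected squared forecast errors have a finite sum. And as long as she divides her belief among states that make different predictions, each new signal pulls her forecast toward itself on average. The two are compatible only if she gives up the states that she can distinguish from the truth.

The argument uses the finiteness of the signal sets and the fact that neighbors report their beliefs before the current signals arrive. We have not addressed rules with other timing, continuous signals, or exponential rates of learning.

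## Appendix A. Proofs

### A.1. An auxiliary lemma

**Lemma 1.** *Suppose that* (a) *and* (b) *hold. For each $k\ge n$ there is a constant $c_k>0$ such that, on every path,*
$$
\mu_{i,t+k}(\theta)\ge c_k\,\mu_{j,t}(\theta)\qquad\text{for all } i,j,t,\theta .
$$

**Proof.** The likelihood ratio in (1) is at least $p$, and $p\le1$. Hence the vector $\mu_t(\theta)=(\mu_{i,t}(\theta))_i$ satisfies $\mu_{t+1}(\theta)\ge pA\mu_t(\theta)$ entrywise, and so $\mu_{t+k}(\theta)\ge p^kA^k\mu_t(\theta)$. By (a), any two agents are joined by a chain of fewer than $n$ links. By (b), this chain can be padded to length $k$ with self-loops. Thus all entries of $A^k$ are positive, and we may take $c_k=p^k\min_{i,j}(A^k)_{ij}$. $\square$

### A.2. Proof of Proposition 1

By (c) and Lemma 1, for each $t\ge n$ the belief $\mu_{i,t}(\theta^*)$ is bounded below by a positive constant depending on $t$. Therefore $x_{i,t}:=\mathbb E^*[\log\mu_{i,t}(\theta^*)]$ is a finite, nonpositive number.

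For $t\ge n$, evaluate (1) at $\theta^*$ and use the concavity of the logarithm:
$$
\log\mu_{i,t+1}(\theta^*)\ \ge\ \sum_{j=1}^n a_{ij}\log\mu_{j,t}(\theta^*)+a_{ii}\log\frac{\ell_i^*(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}.
$$
Given $\mathcal F_t$, the last logarithm has expectation
$$
\sum_s\ell_i^*(s)\log\frac{\ell_i^*(s)}{m_{i,t}(s)}\ \ge\ \sum_s\Big(\sqrt{\ell_i^*(s)}-\sqrt{m_{i,t}(s)}\Big)^2\ \ge\ \frac{\delta_{i,t}^2}{4}.
$$
The first inequality uses $\log u\ge2(1-u^{-1/2})$ and the fact that both distributions sum to one. The second uses $|y-z|\le2|\sqrt y-\sqrt z|$ for $y,z\in[0,1]$. Taking expectations,
$$
x_{i,t+1}\ \ge\ \sum_{j=1}^n a_{ij}x_{j,t}+\frac{a_{ii}}4\,\mathbb E^*[\delta_{i,t}^2].\tag{3}
$$

Every irreducible stochastic matrix $A$ has a strictly positive vector $v$ with $v'A=v'$ (Perron–Frobenius; see Berman and Plemmons, 1979). Multiply (3) by $v_i$ and sum over $i$ and over $t=n,\dots,T-1$. The sum telescopes:
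$$
\frac14\sum_{i=1}^n v_ia_{ii}\sum_{t=n}^{T-1}\mathbb E^*[\delta_{i,t}^2]\ \le\ \sum_{i=1}^n v_i\,(x_{i,T}-x_{i,n})\ \le\ -\sum_{i=1}^n v_ix_{i,n}.
$$
The bound does not depend on $T$, and $v_ia_{ii}>0$ for every $i$. $\square$

### A.3. Proof of Proposition 2

Multiply (1) by $\ell_i^\theta(s)$ and sum over $\theta$. On the event $\{\omega_{i,t+1}=s\}$, this gives
$$
m_{i,t+1}(s)=a_{ii}\sum_\theta\mu_{i,t}(\theta)\frac{\ell_i^\theta(s)^2}{m_{i,t}(s)}+\sum_{j\in\mathcal N_i}a_{ij}\sum_\theta\mu_{j,t}(\theta)\,\ell_i^\theta(s).\tag{4}
$$
The right side is $\mathcal F_t$-measurable, and the event has conditional probability $\ell_i^*(s)$. So the conditional expectation of $m_{i,t+1}(\omega_{i,t+1})/\ell_i^*(\omega_{i,t+1})$ is the sum over $s$ of the right side of (4).

The second term of (4) sums to $\sum_{j\in\mathcal N_i}a_{ij}=1-a_{ii}$. For the first term, expanding the square shows that
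$$
\sum_s\frac{\ell_i^\theta(s)^2}{m_{i,t}(s)}=1+\sum_s\frac{\big(\ell_i^\theta(s)-m_{i,t}(s)\big)^2}{m_{i,t}(s)}.
$$
Adding the two contributions and subtracting one gives (2). $\square$

### A.4. Proof of Proposition 3

Suppose that agent $i$ distinguishes $\theta$ from $\theta^*$, and let $\bar\delta_{i,t}=\mathbb E^*[\delta_{i,t+1}\mid\mathcal F_t]$. By Jensen's inequality, $\mathbb E^*[\bar\delta_{i,t}^2]\le\mathbb E^*[\delta_{i,t+1}^2]$. Proposition 1 then shows that $\sum_t(\delta_{i,t}^2+\bar\delta_{i,t}^2)$ has finite expectation. Hence $\delta_{i,t}\to0$ and $\bar\delta_{i,t}\to0$ almost surely.

The random variable inside the expectation in (2) is at most $\delta_{i,t+1}/p$. Keeping only the term for $\theta$ on the right side of (2), and using $m_{i,t}\le1$, we obtain
$$
a_{ii}\,\mu_{i,t}(\theta)\,\|\ell_i^\theta-m_{i,t}\|^2\ \le\ \bar\delta_{i,t}/p .
$$
Almost surely, the right side tends to zero, while $\|\ell_i^\theta-m_{i,t}\|\to\|\ell_i^\theta-\ell_i^*\|>0$. Since $a_{ii}>0$, it follows that $\mu_{i,t}(\theta)\to0$ almost surely. By Lemma 1, for every agent $j$,
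$$
\mu_{j,t}(\theta)\le\mu_{i,t+n}(\theta)/c_n\to0\qquad\mathbb P^*\text{-a.s.}
$$
As there are finitely many states, this proves the first claim. Under (d) it applies to every $\theta\ne\theta^*$, and so $\mu_{j,t}(\theta^*)\to1$ almost surely for every $j$. $\square$
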